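# Resource Optimization for Split Federated Learning Without Coordination: The Exact Energy–Latency Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Split federated learning (SFL) saves energy by slowing every client to the pace of the straggler. Under fading and computing jitter, finding that pace requires a controller that tracks all clients, and its state space is exponential in their number. This paper determines exactly what is lost when statistically independent clients instead act on their own observations only. Let $D$ be a Dickman random variable. Local control can match every coordinated policy within a factor $\alpha$ in energy and $\beta$ in latency if and only if $\mathbb E\min\{\alpha D,\beta\}\ge1$. In particular, the worst-case ratio for the weighted sum of energy and latency is exactly $1/(1-e^{-\gamma}/2)=1.390\ldots$, where $\gamma$ is Euler's constant. The guarantee holds for any number of clients, any state distributions, and any dependence over time. We also give a polynomial-time algorithm that selects the cut layers, announces two numbers, and comes within a factor $e/(e-1)$ of the optimal coordinated policy.

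## I. Introduction

In SFL, each client trains the first layers of a model and an edge server trains the rest. A round contains two barriers. The server waits for the last activation upload, and the next round waits for the last backward pass. A client that would reach a barrier early can lower its GPU frequency and transmit power without delaying the round.

Wei and Chen [1] showed how to exploit this slack. They minimize energy plus weighted latency by searching over the two barrier times. This gives an exact algorithm for model splitting and an approximation scheme for the joint problem. Their optimizer is given all channel gains and computing speeds, and their experiments show that the cost rises when the true values differ from the given ones.

When these quantities are random, each client's slack depends on the states of all the others. A central controller could track every state throughout the round, but this needs constant feedback and the solution of an exponentially large control problem. Alternatively, each client could react to its own state alone. It would then sometimes hurry while another client holds up the barrier, and sometimes delay everyone else. This raises two questions.

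- **Q1:** How much energy and latency can run-time coordination save?
- **Q2:** Can cut layers and local controls with a guarantee against the best coordinated policy be computed efficiently?

Our contributions are as follows.

- We characterize all pairs $(\alpha,\beta)$ for which local control is always within a factor $\alpha$ in energy and $\beta$ in latency of coordinated control (Theorem 2). Coordination saves at most a fraction $e^{-\gamma}/2\approx28.1\%$ of the weighted cost, and this is sharp.
- We prove this through a decomposition of the dynamic problem into single-slot problems (Lemma 2) and a sharp inequality for sums of independent random variables (Theorem 1).
- We show that the master problem of [1], with its deadlines made soft, gives an $e/(e-1)$-approximation of the optimal coordinated policy, including the choice of cut layers (Theorem 3).

Section II reviews related work. Sections III and IV give the model and the problem. Section V solves the single-slot case and Section VI the general case. Section VII gives numerical values and examines the assumptions, and Section VIII concludes.

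## II. Related Work

**Resource management in SFL and distributed training.** The closest work is [1], from which we take the two-barrier round, the objective, and the projection onto two barrier times. Frequency scaling has also been used to reclaim slack in parallel computing [2] and in large-model training [3]. Adaptive SFL schemes such as [4] re-optimize over the rounds with a central solver. These works do not bound the loss from giving up coordination.

**Stochastic and decentralized control.** Energy minimization for one device is well studied under random workloads [5] and fading [6]. Decisions under private information are the subject of team theory [7], and the worst-case value of information was studied in [8]. Recent work treats asymptotically optimal decentralized rate scaling in server farms [9] and compares fresh local information with delayed global information [10]. To our knowledge, no constant-factor comparison of local and coordinated adaptive control was known for energy plus barrier latency.

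**Techniques.** Lower-bounding adaptive policies by amortized surrogate costs is familiar from Pandora's box problems [11], [12], where one process is advanced at a time. Here all processes run at once, and the surrogates come from polymatroid intersection [13]. The path exchange in Lemma 1 is a standard lattice argument [14]. The soft-deadline bound on a maximum appears in [15], and the factor $e/(e-1)$ arises as in the correlation gap [16]. Basic facts about the Dickman distribution are from [17], [18].

## III. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N$, $L$ | Numbers of clients and admissible cut layers |
| $H$ | Maximum number of slots in a part of the round |
| $\omega_i\in\Omega_i$, $p_i$ | Scenario of client $i$ and its probability mass function |
| $\Pi_{i,k}^{\ell}$ | Rules of client $i$ in part $k$ under cut layer $\ell$ |
| $e(\pi,\omega)$, $C(\pi,\omega)$ | Energy and duration of rule $\pi$ in scenario $\omega$ |
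| $\bar e(\pi)$ | Expected energy of rule $\pi$ |
| $D$, $\kappa$ | Dickman variable and the constant $e^{-\gamma}/2=0.2807\ldots$ |

### A. SFL Architecture

Client $i$ has a cut layer $\ell_i\in\{1,\dots,L\}$ and, as in [1], its own fixed bandwidth. A round has three parts.

1. In *phase 1* ($k=1$), the clients run their forward passes and upload activations in parallel.
2. In the *server part* ($k=0$), the server processes the clients one after another.
3. In *phase 2* ($k=2$), the clients download gradients and run their backward passes in parallel.

All randomness affecting client $i$, its links, and its server task forms a *scenario* $\omega_i$. It is drawn from a finite set $\Omega_i$ with probabilities $p_i(\omega_i)>0$. Scenarios of different clients are independent. Information that is public before the round may be conditioned on. Cut layers are chosen before the scenarios are observed, except in Section VI-C.

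Time is slotted and counted from the start of each part. None of our constants depends on the slot length, on $H$, or on $|\Omega_i|$, so arbitrarily fine discretizations are allowed.

### B. Control Policies

For each cut $\ell$ and part $k$, client $i$ has a finite nonempty set $\Pi_{i,k}^\ell$ of *rules*. A rule sets the frequencies and powers used for that client as a causal function of that client's states, including those of earlier parts. In scenario $\omega$, rule $\pi$ uses energy $e(\pi,\omega)\ge0$ and takes $C(\pi,\omega)\in\{0,\dots,H\}$ slots.

A *local policy* fixes the cuts and one rule for each client and part. A *coordinated policy* fixes the cuts and lets the rules of client $i$ be arbitrary functions of the other scenarios $\omega_{-i}$.

Every causal central controller is a coordinated policy: once $\omega_{-i}$ is frozen, its treatment of client $i$ is a rule. Coordinated policies may even see the other clients' futures, which only strengthens our guarantees.

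### C. Per-round Energy and Latency

Let $e_{i,k}$ and $C_{i,k}$ be the realized energy and duration of client $i$ in part $k$. A policy has expected energy and latency

$$
E=\mathbb E\sum_{i}\sum_{k=0}^2e_{i,k},\qquad T=\mathbb E\Big[\max_iC_{i,1}+\sum_iC_{i,0}+\max_iC_{i,2}\Big].
$$

### D. Energy Model

We assume only the following property of the rule sets in phases 1 and 2.

**Assumption 1 (Exchange Property).** For any two rules $\pi,\pi'$ in a set, the set contains rules $\pi^-,\pi^+$ such that, in every scenario,

$$
C(\pi^-,\omega)\le\min\{C(\pi,\omega),C(\pi',\omega)\},\qquad C(\pi^+,\omega)\le\max\{C(\pi,\omega),C(\pi',\omega)\},
$$

and $\bar e(\pi^-)+\bar e(\pi^+)\le\bar e(\pi)+\bar e(\pi')$.

It holds in the following models, in which the successive states of one client may be arbitrarily dependent.

1. **Random operations.** A phase is a sequence of operations, such as layers or packets. When an operation starts, the client observes a state. The state determines an interval of admissible durations and a convex energy function on it. The stage energies $a/s^2$ and $bs(2^{c/s}-1)$ of [1], with random coefficients and bounds, are of this type. An operation may turn out to be void, which models unknown workloads and retransmissions.
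2. **Block fading.** A phase consists of stages with fixed integer amounts of work, to be completed by slot $H$. Each slot serves one stage. At the start of the slot, the client observes a state. The state determines the maximum work possible and a convex energy function of the work done, which vanishes at zero.
3. **Revealed scenario.** The client observes its whole scenario at the start. It then picks from an arbitrary finite menu of energy–duration pairs.

**Lemma 1.** *All three models satisfy Assumption 1.*

*Proof.* In model 1, let $t_j,t'_j$ be the times at which operation $j$ ends under $\pi,\pi'$. Let $\pi^-$ end it at $\min\{t_j,t_j'\}$ and $\pi^+$ at $\max\{t_j,t'_j\}$. These times depend only on the first $j$ states, so both rules are causal. If the two schedules do not cross during operation $j$, the two new durations are the two old ones. If they cross, the new durations lie between the old ones and have the same sum. They are therefore admissible, and by convexity their total energy is no larger.

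In model 2, apply the same argument to the cumulative work after each slot, using the maximum for $\pi^-$ and the minimum for $\pi^+$. When the trajectories cross, one work interval contains the other. Both then lie in the same stage, so the same convex function applies.

In model 3, give the faster of the two choices to $\pi^-$ and the other to $\pi^+$, scenario by scenario. ∎

## IV. Problem Formulation

For a weight $\lambda>0$, we compare

$$
\textbf{P1}:\ J_{\rm co}=\min_{\text{coordinated}}(E+\lambda T),\qquad\qquad \textbf{P2}:\ J_{\rm loc}=\min_{\text{local}}(E+\lambda T).
$$

Both minima include the cuts. Randomization helps in neither problem, since the best random seed can be fixed.

We also compare the whole tradeoff regions. Call a pair $(\alpha,\beta)$ of positive numbers *achievable* if the following holds in every instance. For each coordinated policy with performance $(E,T)$, some time-sharing of local policies over rounds has average energy at most $\alpha E$ and average latency at most $\beta T$.

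### A. Problem Transformation

Fix the cuts and one phase, and rescale energy so that $\lambda=1$. In this subsection $E$ and $T$ refer to that phase alone. For $q\in[0,1]^N$ define

$$
\psi_1(q)=1-\prod_iq_i,\qquad\psi_2(q)=\min\Big\{1,\sum_i(1-q_i)\Big\}.
$$

For local rules $\pi_1,\dots,\pi_N$, let $F(\theta)$ be the vector with entries $\mathbb P(C_i\le\theta)$. By independence, $T=\sum_{\theta=0}^{H-1}\psi_1(F(\theta))$. The function $\psi_2$ is the corresponding union bound, and is used in Section VI-B.

For $Z=(Z_1,\dots,Z_N)$ with $Z_i:\Omega_i\to[0,\infty)$, define the single-slot problem

$$
\textbf{P3}:\ d_\psi(Z)=\min_{B_i\subseteq\Omega_i}\ \sum_i\mathbb E[Z_i\mathbf 1_{B_i}]+\psi\big(\mathbb P(B_1),\dots,\mathbb P(B_N)\big).
$$

For $\psi_1$, this has a direct meaning. Client $i$ pays $Z_i$ to finish before the slot, and does so on the event $B_i$. The system pays 1 if anyone is unfinished. A coordinator would instead pay $\min\{1,\sum_iZ_i\}$.

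**Lemma 2 (Slot Decomposition).** *For each $\psi\in\{\psi_1,\psi_2\}$ there are a number $e_0\ge0$ and functions $Z_{i,\theta}:\Omega_i\to[0,\infty)$, $0\le\theta<H$, with the following properties. Write $Z_\theta=(Z_{1,\theta},\dots,Z_{N,\theta})$.*

*(a) Some local rules satisfy*
$$\sum_i\bar e(\pi_i)+\sum_\theta\psi(F(\theta))\le e_0+\sum_\theta d_\psi(Z_\theta).$$

*(b) Every coordinated policy satisfies, for all $\alpha,\beta>0$,*
$$\alpha E+\beta T\ge\alpha e_0+\sum_\theta\mathbb E\min\Big\{\beta,\ \alpha\sum_iZ_{i,\theta}\Big\}.$$

The proof uses Edmonds' polymatroid intersection theorem [13]. Let $r,r'$ be nondecreasing submodular functions on the subsets of a finite set $U$, both vanishing on $\emptyset$. Then there is $y\in\mathbb R_{\ge0}^U$ such that $y(A)\le\min\{r(A),r'(A)\}$ for all $A$, and

$$y(U)=\min_A\,[r(A)+r'(U\setminus A)].$$

Here $y(A)$ is the sum of the entries of $y$ indexed by $A$.

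*Proof of Lemma 2.* *1) Energy.* Repeated use of Assumption 1 gives each client one rule that is fastest in all its scenarios. Let $C_i^{\min}(\omega)$ be its duration, and put

$$U=\{(i,\omega,\theta):\ \omega\in\Omega_i,\ C_i^{\min}(\omega)\le\theta<H\}.$$

Read $(i,\omega,\theta)$ as the requirement that client $i$ finish by time $\theta$ in scenario $\omega$. For $A\subseteq U$, let $g_i(A)$ be the least expected energy of a rule that meets client $i$'s requirements in $A$. This is finite and nondecreasing in $A$.

If $\pi$ meets $A$ and $\pi'$ meets $A'$, then $\pi^-$ meets $A\cup A'$ and $\pi^+$ meets $A\cap A'$. Hence $g_i$ is submodular. Set $e_0=\sum_ig_i(\emptyset)$ and $r(A)=\sum_ig_i(A)-e_0$.

*2) Latency.* Let $q_{i,\theta}(A)=\mathbb P\{\omega_i:(i,\omega_i,\theta)\in A\}$ and

$$\Lambda(A)=\sum_\theta\psi\big(q_{1,\theta}(A),\dots,q_{N,\theta}(A)\big).$$

Adding a new element $(i,\omega,\theta)$ to $A$ lowers $\Lambda$ by $p_i(\omega)\prod_{j\ne i}q_{j,\theta}(A)$ when $\psi=\psi_1$. When $\psi=\psi_2$, it lowers $\Lambda$ by $\min\{1,n\}-\min\{1,n-p_i(\omega)\}$, where $n=\sum_j(1-q_{j,\theta}(A))$. Both amounts are nonnegative and nondecreasing in $A$. So $\Lambda$ is nonincreasing and submodular. Consequently $r'(A)=\Lambda(U\setminus A)-\Lambda(U)$ is nondecreasing and submodular, and vanishes on $\emptyset$.

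*3) Prices.* Let $\mu=\min_A[r(A)+\Lambda(A)]$. Edmonds' theorem gives $y\ge0$ with $y(U)=\mu-\Lambda(U)$. Since $y(A)\ge y(U)-r'(U\setminus A)$, we obtain

$$
y(A)\le r(A)\quad\text{and}\quad y(A)+\Lambda(A)\ge\mu\qquad\text{for all }A\subseteq U.\tag{1}
$$

Define $Z_{i,\theta}(\omega)=y(i,\omega,\theta)/p_i(\omega)$ for triples in $U$, and $Z_{i,\theta}(\omega)=1$ for the other triples.

*4) Part (a).* For each $\theta$, take sets $B_{i,\theta}$ attaining $d_\psi(Z_\theta)$. Suppose $\omega\in B_{i,\theta}$ but $(i,\omega,\theta)\notin U$. Deleting $\omega$ saves $p_i(\omega)$ and raises $\psi$ by at most $p_i(\omega)$. We may therefore assume that these sets together form a subset $A$ of $U$. Then (1) gives

$$\sum_\theta d_\psi(Z_\theta)=y(A)+\Lambda(A)\ge\mu.$$

Now let $A^*$ attain $\mu$, and let $\pi_i$ attain $g_i(A^*)$. Then $\mathbb P(C_i\le\theta)\ge q_{i,\theta}(A^*)$. Since $\psi$ is nonincreasing, the left side of (a) is at most $e_0+\mu$.

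*5) Part (b).* For a rule $\pi$ of client $i$, apply the first inequality of (1) to the set of all requirements of client $i$ that $\pi$ meets. This gives

$$
\bar e(\pi)\ge g_i(\emptyset)+\sum_\theta\mathbb E\big[Z_{i,\theta}\mathbf 1\{C(\pi,\omega_i)\le\theta\}\big].
$$

Under a coordinated policy, conditioning on $\omega_{-i}$ fixes the rule of client $i$ and leaves the law of $\omega_i$ unchanged. So the same bound holds after averaging over $\omega_{-i}$, and

$$
\alpha E+\beta T\ge\alpha e_0+\sum_\theta\mathbb E\Big[\beta\mathbf 1\{\max_iC_i>\theta\}+\alpha\sum_iZ_{i,\theta}\mathbf 1\{C_i\le\theta\}\Big].
$$

The bracket is at least $\beta$ if some client is unfinished at time $\theta$. Otherwise it equals $\alpha\sum_iZ_{i,\theta}$. ∎

## V. Special Case: A Single Slot

We now compare **P3** with its coordinated counterpart. Write $d(Z)=d_{\psi_1}(Z)$.

### A. The Dickman Distribution

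Take a Poisson process on $(0,\infty)$ with intensity $dm/m$, and let $S[a,b]$ be the sum of its points in $(a,b]$. The following facts are immediate.

- The interval $(a,b]$ is empty with probability $a/b$.
- $\mathbb E\,S[a,b]=b-a$.
- $S[ca,cb]$ has the law of $cS[a,b]$ for $c>0$.

Put $S_a=S[a,1]$. The *Dickman variable* is $D=S_0$. It has mean 1 and density $e^{-\gamma}$ on $[0,1]$ [17]. Thus

$$
\mathbb E(u-D)^+=\kappa u^2\quad(0\le u\le1),\qquad\text{where }\ \tfrac14<\kappa<\tfrac27.\tag{2}
$$

**Lemma 3 (Truncation).** *For $a\in[0,1]$ and $u\ge0$,*
$$\mathbb E\min\{u,S_a\}\ge(1-a)\,\mathbb E\min\{u,D\}.$$

*Proof.* *1) The case $u=1$.* The claim reads

$$
\mathbb E(1-S_a)^+\le a+\kappa(1-a).\tag{3}
$$

Let $a\le1/2$. By scaling, and by Jensen's inequality applied to $S[0,a]$,

$$
\kappa(1+a)=\mathbb E\big(1+a-S[0,1+a]\big)^+\ge\mathbb E\big(1-S[a,1+a]\big)^+=\frac{\mathbb E(1-S_a)^+}{1+a}.
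$$

The last step holds because any point in $(1,1+a]$ makes the positive part vanish. Since $\kappa(3+a)\le1$, we have $\kappa(1+a)^2\le a+\kappa(1-a)$, and (3) follows.

Let $a\ge1/2$. Any two points in $(a,1]$ sum to more than 1, so

$$
\mathbb E(1-S_a)^+=a+a\int_a^1\frac{1-m}{m}\,dm\le a+\frac{(1-a)^2}{2}\le a+\frac{1-a}4.
$$

This gives (3) because $\kappa>1/4$.

*2) The case $u<1$.* If $u\le a$, then $\mathbb E\min\{u,S_a\}=(1-a)u$, and the claim holds. If $a<u$, condition on $(u,1]$ being empty, rescale, and use (3):

$$
\mathbb E(u-S_a)^+=u^2\,\mathbb E(1-S_{a/u})^+\le au+\kappa u^2(1-a/u)\le au+(1-a)\kappa u^2.
$$

Subtracting from $u$ and using (2) gives the claim.

*3) The case $u>1$.* Since $\mathbb ES_a=(1-a)\mathbb ED$, the lemma says that

$$
\Delta=\sup_{a\in[0,1],\,u\ge0}\big[\mathbb E(S_a-u)^+-(1-a)\mathbb E(D-u)^+\big]
$$

is zero. Clearly $0\le\Delta\le1$, and we have shown that the bracket is nonpositive for $u\le1$.

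Let $u>1$. The largest point $q$ in $(0,1]$ is uniformly distributed. Given $q$, the smaller points form a Poisson process with intensity $dm/m$ on $(0,q)$. With $v=u/q-1>0$,

$$
\begin{aligned}
\mathbb E(S_a-u)^+&=\int_a^1q\,\mathbb E(S_{a/q}-v)^+dq\\
&\le\int_a^1q\big[(1-a/q)\,\mathbb E(D-v)^++\Delta\big]dq\\
&\le(1-a)\int_0^1q\,\mathbb E(D-v)^+dq+\frac\Delta2\\
&=(1-a)\,\mathbb E(D-u)^++\frac\Delta2.
\end{aligned}
$$

The last line is the first line with $a=0$. Hence $\Delta\le\Delta/2$, so $\Delta=0$. ∎

We also need a standard comparison of Poisson sums. It rests on the identity

$$
\min\{u,s+m\}=\min\{u,s\}+\min\{m,(u-s)^+\}\qquad(u,s,m\ge0).\tag{4}
$$

**Lemma 4 (Comparison).** *Let $S,S'$ be the sums of the points of Poisson processes on $(0,\infty)$ whose intensities $\nu,\nu'$ have finite first moments. Put $R(x)=\int\min\{m,x\}\,\nu(dm)$, and define $R'$ likewise from $\nu'$. If $R\ge R'$ on $[0,\infty)$, then $\mathbb E\min\{u,S\}\ge\mathbb E\min\{u,S'\}$ for all $u\ge0$.*

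*Proof.* Let $S(t)$ be the Poisson sum with intensity $t\nu+(1-t)\nu'$. For finite intensities, differentiate the compound Poisson series for $\mathbb E\min\{u,S(t)\}$ term by term and use (4). Integrating over $t$ gives

$$
\mathbb E\min\{u,S\}-\mathbb E\min\{u,S'\}=\int_0^1\mathbb E\big[(R-R')\big((u-S(t))^+\big)\big]dt.
$$

For general intensities, discard the points below $\eta$ and let $\eta\to0$. The sums converge almost surely, and the truncated versions of $R,R'$ converge uniformly to these bounded continuous functions. So the identity persists, and its right side is nonnegative. ∎

### B. The Sharp Inequality

**Theorem 1 (Dickman Bound).** *For independent nonnegative $Z_1,\dots,Z_N$ as in* **P3** *and every $u\ge0$,*

$$
\mathbb E\min\Big\{u,\sum_iZ_i\Big\}\ \ge\ d(Z)\cdot\mathbb E\min\{u,D\}.
$$

*Proof.* *1) Passing to a Poisson sum.* Let $Q_i$ be the quantile function of $Z_i$. Take independent Poisson processes $\mathcal P_i$ on $(0,1]$ with intensity $dq/q$, and set

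$$W_i=\sum_{q\in\mathcal P_i}q\,Q_i(q).$$

Fix $x\ge0$ and let $b=\mathbb P(Z_i\le x)$. With probability $b$, the process $\mathcal P_i$ has no point in $(b,1]$. On that event, $W_i$ has conditional mean $\int_0^bQ_i$. Therefore

$$
\mathbb E\min\{x,W_i\}\le x(1-b)+b\int_0^bQ_i\le x(1-b)+\int_0^bQ_i=\mathbb E\min\{x,Z_i\}.
$$

By (4) and independence, we can replace the $Z_i$ by the $W_i$ one at a time. With $W=\sum_iW_i$, this gives

$$
\mathbb E\min\Big\{u,\sum_iZ_i\Big\}\ge\mathbb E\min\{u,W\}.\tag{5}
$$

The variable $W$ is a Poisson sum, and its function in Lemma 4 is

$$R(x)=\sum_i\int_0^1\min\{qQ_i(q),x\}\,\frac{dq}q.$$

*2) Bounding $R$ from below.* Taking all $B_i$ empty shows $d(Z)\le1$. Put $a=1-d(Z)\in[0,1]$.

Fix $x\in(0,1]$. The map $q\mapsto qQ_i(q)$ is nondecreasing and tends to 0 as $q\to0$. So $q_i=\sup\{q\le1:qQ_i(q)\le x\}$ is positive, and

$$
R(x)=\sum_i\int_0^{q_i}Q_i-x\ln P,\qquad P=\prod_iq_i.
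$$

In **P3**, let $B_i$ consist of the lowest $q_i$-fraction of the values of $Z_i$, splitting atoms by independent coin flips. The expected objective is $\sum_i\int_0^{q_i}Q_i+1-P$. Some outcome of the coins does at least as well. Using $P\ge x+x\ln(P/x)$, we get

$$
d(Z)\le\sum_i\int_0^{q_i}Q_i+1-P\le R(x)+1-x+x\ln x.
$$

Thus $R(x)\ge x-a-x\ln x$ on $(0,1]$.

*3) Comparing with $S_a$.* The function associated with $S_a$ in Lemma 4 is

$$
R_a(x)=\begin{cases}-x\ln a,&0<x\le a,\\ x-a-x\ln x,&a\le x\le1,\\ 1-a,&x\ge1.\end{cases}
$$

Step 2 shows $R\ge R_a$ on $[a,1]$. This extends to $[0,a]$ because $R$ is concave with $R(0)=0$. It extends to $[1,\infty)$ because $R$ is nondecreasing. Lemmas 4 and 3 now give

$$\mathbb E\min\{u,W\}\ge\mathbb E\min\{u,S_a\}\ge d(Z)\,\mathbb E\min\{u,D\}.$$

Together with (5), this proves the theorem. ∎

## VI. Joint Model Splitting and Local Resource Control

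### A. The Exact Energy–Latency Loss

**Theorem 2 (Achievable Region).** *A pair $(\alpha,\beta)$ is achievable if and only if*

$$
\mathbb E\min\{\alpha D,\beta\}\ge1.\tag{6}
$$

*When (6) holds, it suffices to time-share two local policies that have the same cuts as the coordinated policy. Moreover, for every instance and every $\lambda>0$,*

$$
J_{\rm loc}\le c^*J_{\rm co},\qquad c^*=\frac1{1-e^{-\gamma}/2}=1.390\ldots,
$$

*and no smaller constant has this property.*

*Proof.* *1) Sufficiency.* Assume (6). Since $\mathbb ED=1$, it implies $\alpha,\beta\ge1$. Theorem 1 with $u=\beta/\alpha$, multiplied by $\alpha$, gives

$$
\mathbb E\min\Big\{\beta,\alpha\sum_iZ_i\Big\}\ge d(Z)\,\mathbb E\min\{\beta,\alpha D\}\ge d(Z).
$$

Fix a coordinated policy, its cuts, and $\lambda>0$. In each phase, apply Lemma 2 with $\psi_1$ and use the last inequality in every slot. We obtain local rules whose energy $E'$ and latency $T'$ in that phase satisfy

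$$
E'+\lambda T'\le\alpha E+\lambda\beta T.\tag{7}
$$

In the server part, the cost is a sum over clients. The rule minimizing $\mathbb E[e+\lambda C]$ for client $i$ is optimal for every value of $\omega_{-i}$. As $\alpha,\beta\ge1$, inequality (7) holds for this part too. Summing the three parts gives (7) for the whole round.

Let $\mathcal R$ be the finite set of pairs $(E',T')$ of local policies with these cuts. Inequality (7) holds for every $\lambda>0$ with some pair in $\mathcal R$. Letting $\lambda\to0$ and $\lambda\to\infty$ covers the two axis directions. Hence no line strictly separates $(\alpha E,\beta T)$ from the closed convex set $\operatorname{conv}(\mathcal R)+\mathbb R^2_{\ge0}$, so the point lies in that set. It therefore dominates a Pareto-minimal point of the polygon $\operatorname{conv}(\mathcal R)$, and such a point is a mixture of at most two vertices.

By (2), the pair $\alpha=\beta=c^*$ satisfies (6). Then (7) gives $J_{\rm loc}\le c^*J_{\rm co}$.

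*2) A family of instances.* Consider the following *one-packet instance* of the block-fading model. In phase 1, client $i$ observes $Z_i$ at the start and sends one packet in a slot $t\in\{1,\dots,H\}$ of its choice. The energy is $Z_i(H+1-t)$. This is the cost of inverting a channel whose gain improves over time. The other parts of the round cost nothing.

The energy of client $i$ is at least $Z_i\sum_{\theta=1}^{H-1}\mathbf 1\{C_i\le\theta\}$. Applying **P3** to the events $\{C_i\le\theta\}$ shows that every local policy, and hence every mixture of them, satisfies

$$
E'+T'\ge(H-1)\,d(Z).\tag{8}
$$

A coordinator can make all clients send in slot 1 or all in slot $H$, whichever is cheaper. This causal policy satisfies

$$
\alpha E+\beta T\le H\,\mathbb E\min\Big\{\beta,\alpha\sum_iZ_i\Big\}+\beta+\alpha\sum_i\mathbb EZ_i.\tag{9}
$$

*3) Necessity.* Let $V_1,\dots,V_N$ be independent and uniform on $(0,1]$. Let $Z_i$ be $V_i^{N-1}$ rounded up to a multiple of $N^{-2}$. An event $B_i$ of probability $q_i$ has

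$$\mathbb E[Z_i\mathbf 1_{B_i}]\ge\int_0^{q_i}v^{N-1}dv=q_i^N/N.$$

The AM–GM inequality gives $\sum_iq_i^N/N\ge\prod_iq_i$, so $d(Z)=1$.

If $(\alpha,\beta)$ is achievable, then (8) and (9) with $H\to\infty$ give $\mathbb E\min\{\beta,\alpha\sum_iZ_i\}\ge1$ for every $N\ge2$. For $s\ge0$, as $N\to\infty$,

$$
\mathbb Ee^{-s\sum_iV_i^{N-1}}=\Big(1-\frac1{N-1}\int_0^1(1-e^{-sm})\,m^{\frac1{N-1}}\frac{dm}m\Big)^N\longrightarrow\exp\Big(-\int_0^1(1-e^{-sm})\frac{dm}m\Big).
$$

The limit is $\mathbb Ee^{-sD}$. Rounding changes the sum by at most $1/N$, so $\sum_iZ_i\to D$ in distribution. This proves (6).

Finally, take $\lambda=1$ and $\alpha=\beta=1$ in (8) and (9). Letting $H\to\infty$ and then $N\to\infty$ shows that $J_{\rm loc}/J_{\rm co}$ approaches $1/\mathbb E\min\{1,D\}=c^*$. ∎

The proof treats each phase separately. It therefore applies to any number of consecutive barriers, including the single barrier of ordinary federated learning.

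For given cuts, an optimal local policy can also be computed. In Lemma 2 with $\psi_1$, the optimal local cost of the phase equals $e_0+\mu$. Step 4 of that proof gives one inequality. For the other, take $A$ to be the requirements met by an optimal policy. Finding $\mu$ is a submodular minimization over at most $H\sum_i|\Omega_i|$ elements, which needs polynomially many evaluations [19]. In the three models of Section III-D, each evaluation is a backward induction on the clients' own scenario trees.

### B. A Two-Deadline Algorithm

The method just described needs explicit scenario trees and does not choose the cuts. We now remove both restrictions at the price of a larger constant. For a *soft deadline* $\tau\in\{0,\dots,H\}$, define

$$
G_{i,k}^\ell(\tau)=\min_{\pi\in\Pi_{i,k}^\ell}\mathbb E\big[e(\pi,\omega_i)+\lambda\,(C(\pi,\omega_i)-\tau)^+\big].
$$

A client may overrun its deadline, but it is then charged as if it alone delayed the round. The master problem is

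$$
\textbf{P4}:\ \min_{\tau_1,\tau_2}\ \lambda(\tau_1+\tau_2)+\sum_i\min_\ell\big[G_{i,1}^\ell(\tau_1)+G_{i,0}^\ell(0)+G_{i,2}^\ell(\tau_2)\big].
$$

> **Algorithm 1: Model Splitting and Local Control via Soft Deadlines**
>
> 1. Compute $G_{i,k}^\ell(\tau)$ for all $i,k,\ell,\tau$.
> 2. Solve **P4** by enumerating $(\tau_1,\tau_2)$.
> 3. Announce $(\tau_1,\tau_2)$. For each client, use the minimizing cut and the minimizing rules.

**Theorem 3 (Approximation Guarantee).** *Algorithm 1 returns a local policy of cost at most $\frac e{e-1}J_{\rm co}$. This factor is tight for the algorithm.*

*Proof.* Since $\max_iC_i\le\tau+\sum_i(C_i-\tau)^+$, the cost of the policy is at most the value of **P4**. To bound that value, rescale so that $\lambda=1$, and fix an optimal coordinated policy and its cuts.

Consider one phase. For any local rules, $\sum_i\mathbb P(C_i>\theta)$ is nonincreasing in $\theta$. Hence

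$$
\sum_\theta\psi_2(F(\theta))=\min_\tau\Big[\tau+\sum_i\mathbb E(C_i-\tau)^+\Big].
$$

Lemma 2(a) with $\psi_2$ therefore gives

$$\min_\tau\Big[\tau+\sum_iG_{i,k}^{\ell_i}(\tau)\Big]\le e_0+\sum_\theta d_{\psi_2}(Z_\theta).$$

Fix a slot, and let $z_i=\mathbb E\min\{1,Z_{i,\theta}\}$ and $z=\sum_iz_i$. The choices $B_i=\emptyset$ and $B_i=\{Z_{i,\theta}\le1\}$ show that $d_{\psi_2}(Z_\theta)\le\min\{1,z\}$. On the other hand, independence gives

$$
\mathbb E\min\Big\{1,\sum_iZ_{i,\theta}\Big\}\ge1-\prod_i(1-z_i)\ge1-e^{-z}\ge(1-1/e)\min\{1,z\}.
$$

By Lemma 2(b) with $\alpha=\beta=1$, each phase contributes at most $e/(e-1)$ times its coordinated cost. The server terms are at most their coordinated cost. Minimizing over the cuts can only lower the total.

For tightness, take the one-packet instance with $\lambda=1$. Let $Z_i=1-1/N$ with probability $1/N$, and $Z_i=N^{-2}$ otherwise. Since $0<Z_i<1$, every client sends in slot $\max\{1,\tau_1\}$. As $\sum_i\mathbb EZ_i=1-N^{-2}$, the cost is at least $H(1-N^{-2})$ for every deadline. By (9), $J_{\rm co}/H\le1-1/e+o(1)$ as $H,N\to\infty$. ∎

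**Complexity.** Suppose each client's control problem, for each cut and part, is a finite-horizon Markov decision process with at most $M$ transitions, with the clock included in the state. Backward induction gives one value of $G$ in $O(M)$ operations. Algorithm 1 thus uses $O(NLH(M+H))$ arithmetic operations. This is linear in $N$, even when each client has exponentially many scenarios.

### C. Choosing Cut Layers in Every Round

Now let each client observe its scenario at the start of the round, and then choose its cut and controls from a finite menu. The benchmark solves the joint problem of [1] over these menus exactly in every round, using the true parameters of all clients.

**Corollary 1.** *Some policy in which each client chooses from its own scenario alone has expected cost at most $2/(1-e^{-\gamma}/4)<2.33$ times that of this benchmark.*

*Proof.* Form a single-barrier instance of model 3. An option with total energy $e$ and durations $C_0,C_1,C_2$ is given energy $e+\lambda C_0$ and duration $\max\{C_1,C_2\}$. If a policy has performance $(\tilde E,\tilde T)$ in this instance, its true cost lies between $\tilde E+\lambda\tilde T$ and $\tilde E+2\lambda\tilde T$.

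By (2), the pair $\beta=1/(1-\kappa/2)$, $\alpha=2\beta$ satisfies (6). Apply (7) to the benchmark with weight $2\lambda$. This gives a local policy with $\tilde E'+2\lambda\tilde T'\le\alpha(\tilde E+\lambda\tilde T)$. ∎

We do not claim that this constant is sharp.

## VII. Numerical Values and Examples

### A. The Frontier

The boundary of (6) is $(\alpha,\beta)=(1/m(u),\,u/m(u))$ for $u>0$, where $m(u)=\mathbb E\min\{u,D\}$. For $u\le1$ we have $m(u)=u-\kappa u^2$. On $[1,2]$ the density of $D$ is $e^{-\gamma}(1-\ln s)$ [17], which gives

$$m(u)=u-e^{-\gamma}\Big(\tfrac54u^2-u+\tfrac14-\tfrac12u^2\ln u\Big).$$

**Table II. Points on the frontier, computed from these formulas**

| $u$ | 0.1 | 0.25 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Energy factor $\alpha$ | 10.289 | 4.302 | 2.327 | 1.390 | 1.138 | 1.049 |
| Latency factor $\beta$ | 1.029 | 1.075 | 1.163 | 1.390 | 1.707 | 2.097 |

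The two ends behave very differently. For $0<\epsilon\le c^*-1$, a latency factor $1+\epsilon$ requires an energy factor of exactly $\kappa(1+\epsilon)^2/\epsilon$ in the worst case. In contrast, the density of $D$ decays as $s^{-(1+o(1))s}$ [18]. An energy factor $1+\epsilon$ therefore requires a latency factor of only

$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

### B. Role of the Assumptions

The first two examples use the one-packet instance with $\lambda=1$. Costs are given per slot as $H\to\infty$.

*Local adaptation is needed.* Take one client with $Z=K$ with probability $1/K$, and $Z=0$ otherwise. Every duration fixed in advance costs 1, while a rule that observes $Z$ costs $1/K$.

*Independence is needed.* With probability $N^{-1/2}$, let all clients have $Z_i=N^{-1/2}$. Otherwise, let one uniformly random client have this value and the rest have 0. Coordination costs at most $2N^{-1/2}$. Under a local policy, suppose a fraction $x$ of the clients are unfinished in a given slot when their $Z_i$ is positive. That slot costs at least $x$ in latency and $1-x$ in energy. The ratio is thus at least $\sqrt N/2$.

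*The exchange property is needed for our benchmark.* This is the familiar hat-guessing construction. Let $\omega_i$ be uniform modulo $K$. Client $i$ names a residue before seeing $\omega_i$, uses no energy, and takes one slot if the residue equals $\omega_i$ and none otherwise. Local policies have latency $1-(1-1/K)^N$. Naming $-\sum_{j\ne i}\omega_j$ gives latency $1/K$.

## VIII. Conclusion

We determined the worst-case value of run-time coordination in SFL with independent clients. The achievable energy and latency factors are exactly those with $\mathbb E\min\{\alpha D,\beta\}\ge1$, and the ratio of weighted costs is at most $1.390\ldots$ for any number of clients. Two soft deadlines give a polynomial-time factor $e/(e-1)$ that includes model splitting. The sharp constant when cut layers are also chosen in every round remains open.
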